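# A Direct Proof of Existence for Systems of Generalized Vector Quasi-Equilibrium Problems with Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Lee and Yang proved that a system of generalized vector quasi-equilibrium problems, with an arbitrary index set, has a solution under open section, closedness, diagonal quasiconvexity and coercivity conditions. Their argument rests on a maximal element theorem for families of set-valued maps. We prove their main theorem in full by applying Brouwer's theorem once, to an explicit map of Nash's type on a polytope. Apart from elementary topology, the only other result used is Tychonoff's compactness theorem. The spaces need not be Hausdorff. The same proof gives the coercive existence theorems for the other three types of system, and the coercive result for the generalized Debreu type problem follows.

**Key words:** Brouwer's fixed point theorem, generalized Debreu type equilibrium problem, Nash's map, open lower sections, system of generalized vector quasi-equilibrium problems

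## 1. Introduction and Formulations

Ansari et al. [1] studied systems of vector quasi-equilibrium problems, and Hou et al. [2] studied single problems with set-valued data. Peng et al. [3] combined the two models. Their main result, [3, Theorem 3.1], allows infinitely many problems, noncompact domains and spaces that are not locally convex. Our purpose is to give it a short and complete proof.

All vector spaces are real, and $\operatorname{co}$ and $\operatorname{int}$ stand for convex hull and interior. The following data are fixed. For each $i$ in an arbitrary index set $I$, the sets $X_i$ and $Y_i$ are nonempty convex subsets of topological vector spaces, and $Z_i$ is a topological vector space. The sets $X=\prod_{i}X_i$ and $Y=\prod_{i}Y_i$ carry the product topologies, and

$$C_i:X\to2^{Z_i},\quad D_i:X\to2^{X_i},\quad T_i:X\to2^{Y_i},\quad \Psi_i:X\times Y\times X_i\to2^{Z_i}$$

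are set-valued maps. Put

$$W_i=\{(x,y)\in X\times Y: x_i\in D_i(x),\ y_i\in T_i(x)\}.$$

Each of the four systems in [3] asks for a point $(x,y)\in\bigcap_i W_i$ at which a given relation holds for all $i\in I$ and all $z\in D_i(x)$. The relations are:

(I) Weak type I (WI-SGVQEP): $\Psi_i(x,y,z)\subseteq Z_i\setminus(-\operatorname{int}C_i(x))$.

(II) Weak type II (WII-SGVQEP): $\Psi_i(x,y,z)\not\subseteq-\operatorname{int}C_i(x)$.

(III) Strong type I (SI-SGVQEP): $\Psi_i(x,y,z)\subseteq C_i(x)$.

(IV) Strong type II (SII-SGVQEP): $\Psi_i(x,y,z)\cap C_i(x)\neq\emptyset$.

The main theorem concerns (II). Three established approaches to results of this kind are relevant here.

(a) *Maximal elements.* The proof in [3] convexifies the sets where (II) fails, uses a lemma of Tian and Zhou [4] to keep lower sections open, and builds an auxiliary family of set-valued maps. The existence step is then supplied by a theorem of Deguire et al. [5, Theorem 7], from the theory of majorized maps. See [6, 7] for later work on that theory.

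(b) *Selections.* Yannelis and Prabhakar [8] obtain equilibria of abstract economies from a continuous selection theorem and a set-valued fixed point theorem. This argument is set in compact subsets of locally convex spaces.

(c) *KKM theorems on products.* Peleg [9] extended the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to finite products of simplices. Marchi and Martínez-Legaz [10] used an infinite-dimensional version to treat finite families of compact convex sets. See also Lassonde and Schenkel [11].

Our argument is closest to (c), but it needs no intermediate existence theorem. If there is no solution, the possible deviations give an open cover of $X\times Y$. Compactness reduces this cover to a polytope, where one explicit formula gives a contradiction. No majorization, selection, KKM or infinite-dimensional fixed point theorem is used, nor is the convexification lemma.

The individual devices are classical. The formula is Nash's [12], with distances in place of payoff gains. Passing from open lower sections to Brouwer's theorem through a finite cover is Browder's method [13]. Enlarging a compact convex set by finitely many points is a standard way to use coercivity; compare Fan [14]. The fixed point step amounts to a proof of Peleg's lemma for open covers. Our contribution is to arrange these devices into one short proof of the whole theorem.

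Section 2 lists the definitions and facts needed. Section 3 proves the main theorem and treats the other three systems. Section 4 deals with the generalized Debreu type problem.

## 2. Preliminaries

DEFINITION 2.1. A set-valued map $S$ on a topological space has *open lower sections* if $\{w:a\in S(w)\}$ is open for every $a$.

DEFINITION 2.2. [3]. Fix $y\in Y$. The map $\Psi_i(\cdot,y,\cdot)$ is *weak type II $C_{i-x}$-0-partially diagonally quasiconvex* if, whenever $\Lambda\subseteq X_i$ is finite and $x\in X$ satisfies $x_i\in\operatorname{co}\Lambda$, relation (II) holds for at least one $z\in\Lambda$. The other three types are defined by using (I), (III) or (IV) in place of (II).

We use two classical theorems.

* **Brouwer's theorem.** A continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.
* **Tychonoff's theorem.** A product of compact spaces is compact.

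*Remark 2.1.* Two elementary facts hold in every topological vector space, Hausdorff or not.

(1) If $B$ is nonempty, compact and convex and $H$ is finite, then $\operatorname{co}(B\cup H)$ is compact. Indeed, $\operatorname{co}(B\cup\{a\})$ is the image of $[0,1]\times B$ under $(t,b)\mapsto ta+(1-t)b$, and the points of $H$ can be added one at a time.

(2) An open set meets a finite-dimensional affine subspace in a set that is open for the Euclidean topology of that subspace. This is because the parametrization $(t_1,\dots,t_n)\mapsto p+\sum_k t_ke_k$ is continuous.

## 3. Existence Results

The following is [3, Theorem 3.1] with two hypotheses omitted: that the spaces are Hausdorff, and that $\operatorname{int}C_i(x)\ne\emptyset$.

THEOREM 3.1. *For each $i\in I$, let $D_i$ and $T_i$ have nonempty convex values and open lower sections, and let $W_i$ be closed in $X\times Y$. Write*

$$P_i(x,y)=\{z\in X_i:\Psi_i(x,y,z)\subseteq-\operatorname{int}C_i(x)\}$$

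*for the set where* (II) *fails. Assume that*

(a) *each $P_i$ has open lower sections;*

(b) *for all $i\in I$ and $y\in Y$, the map $\Psi_i(\cdot,y,\cdot)$ is weak type II $C_{i-x}$-0-partially diagonally quasiconvex;*

(c) *there are nonempty compact sets $N\subseteq X$, $K\subseteq Y$ and nonempty compact convex sets $B_i\subseteq X_i$, $A_i\subseteq Y_i$ $(i\in I)$ such that every $(x,y)\in(X\times Y)\setminus(N\times K)$ admits an index $i$ with*

$$B_i\cap D_i(x)\cap P_i(x,y)\neq\emptyset\quad\text{and}\quad A_i\cap T_i(x)\neq\emptyset.$$

*Then the (WII-SGVQEP) has a solution.*

*Proof.* Identify $V=X\times Y$ with $\prod_i(X_i\times Y_i)$, and write $w=(x,y)$ and $w_i=(x_i,y_i)$. Suppose that there is no solution.

*Step 1: an open cover.* For $i\in I$ and $a=(u,v)\in X_i\times Y_i$, let

$$U_i(a)=\{w\in V:a\in D_i(x)\times T_i(x)\}\cap\{w\in V:w\notin W_i\ \text{ or }\ u\in P_i(w)\}.\tag{1}$$

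These sets are open, because $D_i$, $T_i$ and $P_i$ have open lower sections and $W_i$ is closed. They also cover $V$. Indeed, since $w$ is not a solution, there is an $i$ such that either $w\notin W_i$ or some $u$ lies in $D_i(x)\cap P_i(w)$. In the first case take any $a\in D_i(x)\times T_i(x)$. In the second take $a=(u,v)$ with any $v\in T_i(x)$.

*Step 2: a polytope.* Since $N\times K$ is compact, there are finite sets $H_i\subseteq X_i\times Y_i$ such that the sets $U_i(a)$ with $i\in I$, $a\in H_i$ cover it. Put

$$L_i=\operatorname{co}\big((B_i\times A_i)\cup H_i\big)\subseteq X_i\times Y_i.$$

By (c), the sets $U_i(a)$ with $i\in I$, $a\in L_i$ cover all of $V$. The product $\prod_iL_i$ is compact by Remark 2.1(1) and Tychonoff's theorem, so finitely many of them cover it. Let $G_i\subseteq L_i$ consist of the points $a$ used with index $i$ in this finite cover. If there are none, let $G_i$ be any one-point subset of $L_i$. Then

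$$\Delta=\prod_{i\in I}\operatorname{co}G_i\subseteq\prod_{i\in I}L_i$$

is covered by the sets $U_i(a)$ with $i\in I$, $a\in G_i$. All but finitely many of its factors are points, so $\Delta$ is a finite-dimensional polytope.

*Step 3: Nash's map.* Give $\Delta$ a Euclidean metric. For $a\in G_i$ and $w\in\Delta$, let $d_{i,a}(w)$ be the distance from $w$ to $\Delta\setminus U_i(a)$, or $1$ if that set is empty. This function is continuous, and by Remark 2.1(2) it is positive exactly on $\Delta\cap U_i(a)$. Define

$$g_i(w)=\frac{w_i+\sum_{a\in G_i}d_{i,a}(w)\,a}{1+\sum_{a\in G_i}d_{i,a}(w)}\in\operatorname{co}G_i.$$

The map $g=(g_i)_{i\in I}:\Delta\to\Delta$ is continuous, so Brouwer's theorem gives a fixed point $w=(x,y)$. Clearing denominators yields

$$\Big(\sum_{a\in G_i}d_{i,a}(w)\Big)\,w_i=\sum_{a\in G_i}d_{i,a}(w)\,a\qquad(i\in I).\tag{2}$$

By Step 2, there is an $i$ for which $G=\{a\in G_i:w\in U_i(a)\}$ is nonempty. Equation (2) then gives $w_i\in\operatorname{co}G$.

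By the first condition in (1), $G$ lies in the convex set $D_i(x)\times T_i(x)$. Hence so does $w_i$, which means that $w\in W_i$. The second condition in (1) now forces $u\in P_i(w)$ for every $(u,v)\in G$. But $x_i$ is a convex combination of these finitely many points $u$, contrary to (b). □

*Remark 3.1.* The sets (1) are the lower sections of the auxiliary maps in [3], except that $P_i$ replaces $\operatorname{co}P_i$. Convex combinations of points of $P_i$ are needed only at the fixed point. This is why the lemma from [4] can be dropped.

THEOREM 3.2. *Fix one of the relations* (I), (III), (IV), *and let $P_i(x,y)$ be the set of $z\in X_i$ where it fails. Assume the hypotheses of Theorem 3.1 for these maps $P_i$, with the corresponding type of quasiconvexity in* (b). *Then the corresponding system has a solution.*

*Proof.* The proof of Theorem 3.1 never uses the form of relation (II). It uses only that $P_i(x,y)$ is the set where the relation fails, so it applies word for word. □

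*Remark 3.2.* Theorem 3.2 contains Theorems 3.2–3.4 of [3]. We do not treat the variants in which a $\Phi$-condensing assumption replaces the coercivity condition (c).

*Remark 3.3.* Any proof of Theorem 3.1 also proves Brouwer's theorem. Let $h$ be a continuous self-map of a nonempty compact convex set $X\subseteq\mathbb R^n$. Take $I$ and $Y$ to be singletons, and put

$$D(x)=N=X,\quad T(x)=K=Y,\quad C(x)=[0,\infty),\quad \Psi(x,y,z)=\{\langle x-h(x),z-x\rangle\}.$$

Condition (a) holds by continuity, and (c) is vacuous. Condition (b) holds because the inner product is affine in $z$ and vanishes at $z=x$. At a solution, the choice $z=h(x)$ gives $h(x)=x$.

## 4. Applications

We recover [3, Theorem 4.1], again without the Hausdorff assumption. Let $(x^i,z)$ denote $x$ with its $i$th coordinate replaced by $z$. Given functions $\phi_i:X\times Y\to Z_i$, put

$$f_i(x,y,z)=\phi_i((x^i,z),y)-\phi_i(x,y).$$

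The *generalized Debreu type equilibrium problem* is the (WII-SGVQEP) with $\Psi_i=\{f_i\}$. For a convex cone $Q$, a function $\varphi$ on a convex set is a *natural $Q$-quasifunction* if

$$\varphi(tz+(1-t)z')\in\operatorname{co}\{\varphi(z),\varphi(z')\}-Q$$

for all $z,z'$ in that set and all $t\in[0,1]$.

THEOREM 4.1. *Let $D_i$, $T_i$ and $W_i$ be as in Theorem 3.1, and let condition* (c) *hold for $\Psi_i=\{f_i\}$. For each $i\in I$, assume that*

(i) *each $C_i(x)\neq Z_i$ is a closed convex cone with nonempty interior, and the map $M_i(x)=Z_i\setminus(-\operatorname{int}C_i(x))$ is upper semicontinuous;*

(ii) *each function $z\mapsto\phi_i((x^i,z),y)$ is a natural $Q_i$-quasifunction, where $Q_i=\bigcap_{x\in X}C_i(x)$;*

(iii) *$\phi_i$ is continuous.*

*Then the generalized Debreu type equilibrium problem has a solution.*

*Proof.* We check (a) and (b) of Theorem 3.1.

Suppose that $p=f_i(x_0,y_0,z)\in-\operatorname{int}C_i(x_0)$. Choose a symmetric open neighborhood $O$ of $0$ with $p+O+O\subseteq-\operatorname{int}C_i(x_0)$. The open sets $p+O$ and $M_i(x_0)+O$ are disjoint. For $(x,y)$ near $(x_0,y_0)$, the first contains $f_i(x,y,z)$ by (iii), and the second contains $M_i(x)$ by (i). Hence $z\in P_i(x,y)$, which proves (a).

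The set $-\operatorname{int}C_i(x)$ is convex and is stable under subtraction of elements of $Q_i$. By (ii), $P_i(x,y)$ is therefore convex. It does not contain $x_i$, since $f_i(x,y,x_i)=0$ and a cone other than $Z_i$ cannot have $0$ as an interior point. This proves (b). □

## References

1. Ansari, Q.H., Chan, W.K. and Yang, X.Q. (2004), The system of vector quasi-equilibrium problems with applications. *Journal of Global Optimization* 29, 45–57.
2. Hou, S.H., Yu, H. and Chen, G.Y. (2003), On vector quasi-equilibrium problems with set-valued maps. *Journal of Optimization Theory and Applications* 119, 485–498.
3. Peng, J.W., Lee, H.W.J. and Yang, X.M. (2006), On system of generalized vector quasi-equilibrium problems with set-valued maps. *Journal of Global Optimization* 36, 139–158.
4. Tian, G.Q. and Zhou, J.X. (1993), Quasi-variational inequalities without the concavity assumption. *Journal of Mathematical Analysis and Applications* 172, 289–299.
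5. Deguire, P., Tan, K.K. and Yuan, G.X.-Z. (1999), The study of maximal elements, fixed points for $L_S$-majorized mappings and their applications to minimax and variational inequalities in product topological spaces. *Nonlinear Analysis* 37, 933–951.
6. Lin, L.J. and Ansari, Q.H. (2004), Collective fixed points and maximal elements with applications to abstract economies. *Journal of Mathematical Analysis and Applications* 296, 455–472.
7. Prokopovych, P. (2016), Majorized correspondences and equilibrium existence in discontinuous games. *Economic Theory* 61, 541–552.
8. Yannelis, N.C. and Prabhakar, N.D. (1983), Existence of maximal elements and equilibria in linear topological spaces. *Journal of Mathematical Economics* 12, 233–245.
9. Peleg, B. (1967), Equilibrium points for open acyclic relations. *Canadian Journal of Mathematics* 19, 366–369.
10. Marchi, E. and Martínez-Legaz, J.-E. (1989), Generalization of Browder's fixed point theorem and its applications. Mathematics Preprint Series No. 71, Universitat de Barcelona.
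11. Lassonde, M. and Schenkel, C. (1992), KKM principle, fixed points, and Nash equilibria. *Journal of Mathematical Analysis and Applications* 164, 542–548.
12. Nash, J. (1951), Non-cooperative games. *Annals of Mathematics* 54, 286–295.
13. Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen* 177, 283–301.
14. Fan, K. (1984), Some properties of convex sets related to fixed point theorems. *Mathematische Annalen* 266, 519–537.
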